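# A 1/4-Scaling Law for Resolving Many Degenerate Outliers above the BBP Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a signal consists of many components of equal strength, the spectrum of the noisy data can reveal their span but not the components themselves. We determine how much signal is needed to resolve them individually. We study $p\times q$ matrices $W=W_0+M$ with Gaussian noise and a signal of rank $r$, in the finite-to-extensive-rank crossover $\log q\ll r\ll q$. The left signal vectors are uniformly random. The right ones have i.i.d. bounded symmetric entries obeying two sub-Gaussian conditions, which binary entries always satisfy. We prove that there is a sharp information-theoretic threshold, which exceeds the Baik–Ben Arous–Péché (BBP) value by an explicit constant times $(r/q)^{1/k}$. Here $k$ is the order of the first non-Gaussian cumulant, and $k=4$ for binary entries. This shift is parametrically larger than the shift $(r/q)^{1/3}$ at which the spectrum splits. We also find the scaling functions of the log-likelihood ratio against Gaussian factors and of the optimal overlap. The latter jumps at the threshold.

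## I. Introduction

Inference from a large noisy matrix often proceeds in two steps. One first separates a signal subspace from the noise, and then looks inside that subspace for the individual sources, patterns or features. For a single signal the two steps coincide. Its singular value leaves the Marchenko–Pastur bulk at the BBP transition, and the corresponding singular vector becomes informative at the same point [2,3].

Forner, Maloney and Rosenow [1] recently analyzed the first step for a signal singular value of degeneracy $r=\tilde r q$. They found that the signal strength needed to split the spectrum exceeds the BBP value by an amount of order $\tilde r^{1/3}$, so the passage from few to many outliers is singular. Degeneracy also makes the second step a problem of its own. The outlying singular vectors are mixtures of all $r$ signals, and only non-Gaussian structure in the signals can undo the mixing. It is therefore natural to ask whether the $1/3$ law also governs the recovery of the individual signals.

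Here we show that it does not. For the model of Sec. II and $\log q\ll r\ll q$, the signals can be resolved only beyond a second threshold, shifted by order $\tilde r^{1/k}$, where $k\ge4$ is the order of the first non-Gaussian cumulant. We obtain the constant and the optimal accuracy across the transition. Just below this threshold the spectrum is already split and the outlier subspace is correlated with every signal, yet no estimator can tell the signals apart. The constant turns out to be determined by the opposite end of the phase diagram of Ref. [1], the full-rank square matrix.

There is a large literature on related problems. For rotationally invariant signals of extensive rank, overlaps and optimal denoisers are known [4,5], but there the individual factors are not identifiable. For i.i.d. factors of finite rank, the optimal error follows from a replica formula [6]. In the symmetric model this formula was conjectured to persist at all sublinear ranks [7] and was proved for slowly growing rank [8]. It describes the free energy at order $qr$, whereas the transition studied here occurs at order $r^2\ll qr$. The sample complexity of independent component analysis is known up to constants [11].

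In the most closely related work, Barbier, Camilli, Ko and Okajima [9] proposed a "denoising–factorisation" transition at extensive rank in the symmetric model, on the basis of simulations and mean-field theory; see also Ref. [10]. They proved that discrete factors depart from Gaussian ones at large signal, and argued that the threshold should approach its rank-one value as $\tilde r\to0$. We determine the law of this approach in the rectangular model. The main new tool is a column-by-column argument that reduces the problem, with error $o(r^2)$, to an integral over the orthogonal group $O(r)$.

## II. Model

Let $A=p/q\in(0,\infty)$ be fixed, and let

$$W=W_0+M,\qquad W_0=\frac{\vartheta}{\sqrt q}\,U^*V^{\top}. \tag{1}$$

The entries of $M$ are i.i.d. $N(0,\sigma^2/p)$. The columns $u_1^*,\dots,u_r^*$ of $U^*$ form a uniformly random orthonormal frame in $\mathbb R^p$. The $q\times r$ matrix $V$ has i.i.d. entries distributed as a bounded symmetric variable $v$ of variance one. All three matrices are independent. The non-zero singular values of $W_0$ equal $\vartheta(1+O(\tilde r^{1/2}))$, so they are degenerate on the scales of interest. We assume

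$$\mathbb E e^{tv}\le e^{t^2/2}\quad(t\in\mathbb R),\qquad \mathbb E e^{A\rho v^2/2}<(1-\rho)^{-A/2}\quad(0<\rho<1). \tag{2}$$

Conditions of this type exclude recovery below the BBP point [13]. For $A\le1$ the second follows from the first.

Let $k\ge4$ be the smallest order above two at which the cumulant $\kappa_k$ of $v$ is non-zero. Binary entries $v=\pm1$ satisfy (2) for every $A$, with $k=4$ and $\kappa_4=-2$. For $A\le 1$, the $n$-point Gauss–Hermite laws give examples with $k=2n$.

Put

$$\beta=\frac{A\vartheta^2}{\sigma^2},\qquad m=1-\frac A{\beta^2},\qquad m_U=\frac{m}{1+A/\beta}.$$

The BBP point is $\beta=\sqrt A$. Above it, $m_U$ is the squared overlap between a *single* signal and the top left singular vector. We measure accuracy in this unit and define the **resolution**

$$\mathcal R=\sup\ \frac1{r\,m_U}\,\mathbb E\sum_{a=1}^r\max_{b\le r}\,\langle\hat u_b,u_a^*\rangle^2 . \tag{3}$$

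The supremum runs over all lists of unit vectors $\hat u_1,\dots,\hat u_r$ that are functions of $W$, with no restriction on computation.

Let $\mathbb P$ be the law of the model, and let $\mathbb Q$ be the law of the same model with Gaussian $V$. We write $L=d\mathbb P/d\mathbb Q$ for the likelihood ratio of $W$.

Throughout, $q\to\infty$ with

$$\frac r{\log q}\to\infty,\qquad \tilde r=\frac rq\to0,\qquad \frac{\vartheta^2}{\sigma^2}-\frac1{\sqrt A}=(1+o(1))\,\frac{1+\sqrt A}{2A}\left(\frac{k!\,\gamma\,\tilde r}{\kappa_k^2}\right)^{1/k}, \tag{4}$$

where $\gamma\in(0,\infty)$ is fixed.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the entrywise $\ell^k$ norm. The measures $du$, $do$, $dU$, $dO$ are uniform probability measures. "W.o.p." means with probability $1-O(q^{-D})$ for every $D$.

## III. The Scaling Law

Let $P_s$ be the limiting eigenvalue density of $W^\top W$ for a square, full-rank, exactly degenerate signal with $\vartheta^2=s$ and $\sigma=1$. Its Green function solves $1/G=z(1-G)-s/(1-G)$ [1]. Define

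$$\psi(s)=\frac s2-\frac14-\frac12\iint\log|x-y|\,P_s(x)P_s(y)\,dx\,dy,$$

$$\Phi(\gamma,s)=\max_{t\ge0}\Big[\psi(s+k\gamma t^{k-1})-\frac{k-1}2\gamma t^k\Big], \tag{5}$$

$$\gamma_k=\inf_{s>0}\ \Big(\frac sk\Big)^k\Big(\frac{k-1}{2\psi(s)}\Big)^{k-1}.$$

Write $t(\gamma)$ for the maximizer in (5) at $s=0$ whenever it is unique.

**Theorem 1.** *Assume (1), (2) and (4).*

*(i) W.o.p. the $r$ largest singular values of $W$ are separated from the rest by a gap of order at least $\tilde r^{2/k}$. All squared principal cosines between their left singular subspace and the span of $U^*$ equal $m_U(1+o(1))$.*

*(ii) $r^{-2}\log L\to\Phi(\gamma,0)$ in $\mathbb P$-probability.*

*(iii) If the maximizer is unique, then $\mathcal R\to t(\gamma)$.*

*(iv) We have $0<\gamma_k<\infty$. For $\gamma<\gamma_k$ the maximizer is unique and $t(\gamma)=\Phi(\gamma,0)=0$. For $\gamma>\gamma_k$ we have $\Phi(\gamma,0)>0$, the maximizer is unique outside a countable set, and $t(\gamma)$ is bounded below by a positive constant.*

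The resolution thus jumps from zero to a positive value at

$$\frac{\vartheta_{\rm res}^2}{\sigma^2}-\frac1{\sqrt A}\ \sim\ \frac{1+\sqrt A}{2A}\left(\frac{k!\,\gamma_k}{\kappa_k^2}\right)^{1/k}\tilde r^{1/k}. \tag{6}$$

The scaling functions depend on the aspect ratio and on the law of $v$ only through $k$ and the definition of $\gamma$. Part (i) is a standard computation, included to show that the spectrum is split on both sides of (6). Since the theorem holds along every sequence obeying (4), it also holds if one takes $q\to\infty$ at fixed $\tilde r$ and then $\tilde r\to0$.

For orientation, the expansion $\psi(s)=\frac s2-\frac14\log 2s-\frac18-\frac1{32s}-\frac1{512s^2}+\dots$ gives $\gamma_4\approx1.37$, with a jump to $t\approx0.86$. For binary signals the right side of (6) is then about $0.85\,(1+\sqrt A)A^{-1}\tilde r^{1/4}$. These decimal values are numerical estimates and are not used in the proofs.

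## IV. Reduction to a Full-Rank Problem

We outline the derivation here and give the details in the appendices. Rescale $W$ by $\sqrt p/\sigma$, so that $W=\sqrt\beta\,U^*V^\top+Z$ with $Z$ standard Gaussian. Set

$$\theta=\frac\beta{1+\beta},\qquad B=\frac{WW^\top}q,\qquad x(u)=\frac{W^\top u}{\sqrt{1+\beta}},\qquad X^*=\frac{W^\top U^*}{\sqrt{1+\beta}} .$$

The entries of $X^*$ are i.i.d. copies of $\sqrt\theta\,v+\sqrt{1-\theta}\,g$, where $g$ always denotes a standard normal variable. Let $h$ be the density of this law relative to $N(0,1)$, and let $\kappa=\theta^{k/2}\kappa_k$ be its $k$th cumulant. Condition (4) says that

$$q\kappa^2m^k/k!=(\gamma+o(1))\,r. \tag{7}$$

With $H(x)=\prod_{j\le q}h(x_j)$, Bayes' rule gives

$$L=\int\prod_aH(x(u_a))\,\pi(dU),\qquad \pi(dU)\propto e^{\frac{q\theta}2\operatorname{Tr}U^\top BU}dU .$$

Here $\pi$ is the posterior of $U^*$ under $\mathbb Q$.

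Let $\hat U$ and $\hat V$ contain the $r$ leading left and right singular vectors of $W$, with $\hat U$ chosen as a function of $B$. For scalar $\mu$ in the first formula and $\mu\in\mathbb R^q$ in the second, define

$$\ell_\tau(\mu)=\log\mathbb E\,h\big(\mu+\sqrt{1-\tau^2}\,g\big),\qquad \mathcal H(\mu)=\sum_j\ell_{|\mu|/\sqrt q}(\mu_j).$$

For a unit vector $o\in\mathbb R^r$ let $\hat K(o)=\mathcal H(\sqrt{mq}\,\hat Vo)$. This measures the non-Gaussianity of one direction in the outlier subspace. For $O\in O(r)$ with columns $o_a$, let $\hat K(O)=\sum_a\hat K(o_a)$.

The unknown mixing of the signals is described by $O^\circ$, the orthogonal polar factor of $\hat U^\top U^*$. We also need a version that is built one column at a time. Put $y(u)=\hat U^\top u/\sqrt{m_U}$. Let $\xi_a^*$ be independent and uniform in the unit ball of $\mathbb R^r$. Let $O^*$ be the Gram–Schmidt orthonormalization of the vectors $y(u_a^*)+\eta\xi_a^*$. Here $\eta\to0$ so slowly that the estimates below, proved for each fixed $\eta$, remain valid. By Lemma A1 and the standard bound $\|(\xi_a^*)_a\|\le C$, w.o.p.

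$$\max_a\big(|o_a^*-o_a^\circ|+|o_a^*-y(u_a^*)|\big)=o(1). \tag{8}$$

Let $S(O)=\sum_ao_a^{\otimes k}$, so that $\langle S(O),S(O')\rangle=\|O^\top O'\|_k^k$. Consider the side observations

$$Y_1=\sqrt{\lambda r}\,S(O^*)+J_1,\qquad Y_2=\sqrt{sr}\,O^*+J_2,$$

where $J_1,J_2$ are independent standard Gaussian arrays. Their log-likelihood ratio against pure noise is

$$\mathcal T_{\lambda,s}(O)=\sqrt{\lambda r}\,\langle Y_1,S(O)\rangle+\sqrt{sr}\,\langle Y_2,O\rangle-\tfrac12(\lambda+s)r^2 .$$

We write $\mathcal T^I_{\lambda,s}$ for the same field with $O^*$ replaced by the identity. Let $L_{\lambda,s}$ be the likelihood ratio of $(W,Y_1,Y_2)$ against $\mathbb Q$ times pure noise. The first proposition says that only the outlier subspace matters.

**Proposition 2.** *(a) For fixed $\lambda,s\ge0$, w.o.p.*

$$\log L_{\lambda,s}=\log\int e^{\hat K(O)+\mathcal T_{\lambda,s}(O)}dO+o(r^2).$$

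*(b) For any list as in (3), w.o.p. $\langle\hat u_b,u_a^*\rangle=\sqrt{m_U}\,\big[\langle\hat U^\top\hat u_b,o_a^*\rangle+o(1)\big]$ for all $a,b$.*

The second says that $\hat K$ acts as a noisy observation of the tensor $S(O^*)$, with strength $\gamma$.

**Proposition 3.** *Let $n\in\{1,2\}$, and let $\mathcal B\subset O(r)^n$ be deterministic of positive measure. In probability,*

$$\log\int_{\mathcal B}e^{\sum_{i\le n}(\hat K+\mathcal T_{\lambda,s})(O^\circ O^i)}=\mathbb E\log\int_{\mathcal B}e^{\sum_{i\le n}\mathcal T^I_{\gamma+\lambda,s}(O^i)}+o(r^2).$$

The third solves the tensor problem.

**Proposition 4.** *(a) $r^{-2}\,\mathbb E\log\int e^{\mathcal T^I_{\gamma,s}}dO\to\Phi(\gamma,s)$. Moreover, $\psi$ is non-decreasing and $0<\psi(s)\le\min(Cs^2,s/2)$ for $s>0$.*

*(b) Let $s=0$, let $t=t(\gamma)$ be unique, and let $\delta>0$. Restricting the integral in (a) to $\big|\|O\|_k^k/r-t^k\big|>\delta$ lowers its expected logarithm by at least $cr^2$. The same holds for the two-replica integral restricted to $\big|\|O^{1\top}O^2\|_k^k/r-t^k\big|>\delta$.*

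## V. Optimal Resolution

We now prove Theorem 1. Part (i) is contained in Lemma A1. Part (ii) follows from Propositions 2(a), 3 and 4(a).

For part (iv), use the argument $s'$ of $\psi$ as the variable in (5):

$$\Phi(\gamma,s)=\max_{s'\ge0}\Big[\psi(s')-\tfrac{k-1}2\,\gamma\,\big((s'-s)_+/k\gamma\big)^{k/(k-1)}\Big].$$

At $s=0$ the bracket is negative for all $s'>0$ if $\gamma<\gamma_k$, and positive somewhere if $\gamma>\gamma_k$. The bounds on $\psi$ give $0<\gamma_k<\infty$. They also show that a non-zero maximizer obeys $t^{k-2}\ge c/\gamma$.

By the envelope theorem, the one-sided $\gamma$-derivatives of $\Phi$ are the extreme values of $t^k/2$ over maximizers. The function $\Phi$ is convex in $\gamma$, being a limit of Gaussian-channel free energies. Hence the maximizers are non-decreasing in $\gamma$ and unique outside a countable set, which proves (iv). At a point of uniqueness, with $t=t(\gamma)$,

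$$\partial_\gamma\Phi(\gamma,0)=t^k/2,\qquad \partial_s^+\Phi(\gamma,0)=t/2. \tag{9}$$

For part (iii) we use the fact that very weak side information suffices to pick the best entry of a list.

**Lemma 5.** *Let $o,f_1,\dots,f_r$ be random vectors with $|o|\le2$ and $|f_b|\le1$. Let $z$ be an independent standard Gaussian vector, and let $\varsigma^2\log r\to0$. From $(f_b)$ and $o+\varsigma z$ one can form $\hat o$ with*

$$\mathbb E|o-\hat o|^2\le\mathbb E|o|^2-\mathbb E\max_b\langle f_b,o\rangle^2+o(1).$$

*Proof.* Let $f$ be the entry maximizing $|\langle f_b,o+\varsigma z\rangle|$, and put $\hat o=\langle f,o+\varsigma z\rangle f$. Then $|o-\hat o|^2\le|o|^2-\langle f,o\rangle^2+\langle f,\varsigma z\rangle^2$. Moreover, $\max_b|\langle f_b,\varsigma z\rangle|\to0$ in $L^2$. ∎

The ratio $L_{\lambda,s}/L$ is the average of $e^{\mathcal T_{\lambda,s}}$ over the posterior of $O^*$ given $W$. Since $r^{-2}\sup_O|\mathcal T_{\lambda,s}|$ is bounded in $L^2$, the propositions imply

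$$r^{-2}\,\mathbb E\log(L_{\lambda,s}/L)\to\Phi(\gamma+\lambda,s)-\Phi(\gamma,0).$$

By the I-MMSE identity [15], the left side is convex in each variable. Its derivatives in $s$ and $\lambda$ are $1/(2r)$ times the mean squared norms of the posterior means of $O^*$ and $S(O^*)$, respectively.

Take $\lambda=0$ and let $s\to0$ slowly. Write $\bar o_a$ and $\bar S$ for the posterior means of $o_a^*$ and $S(O^*)$ given $(W,Y_2)$. Convexity and (9) give

$$\mathbb E\sum_a|\bar o_a|^2=(t+o(1))r,\qquad \mathbb E|\bar S|^2\le(t^k+o(1))r. \tag{10}$$

*Upper bound.* Apply Lemma 5 with $f_b=\hat U^\top\hat u_b$. The posterior mean has the least mean squared error, so $\mathbb E\max_b\langle f_b,o_a^*\rangle^2\le\mathbb E|\bar o_a|^2+o(1)$. By Proposition 2(b) and (10), $\limsup\mathcal R\le t$.

*Lower bound.* Let $t>0$. Let $\hat S$ be the mean of $S(O)$ under the measure proportional to $e^{\hat K(O)}dO$; it is a function of $W$. By Propositions 3 and 4(b) and Eq. (8), both $\langle\hat S,S(O^*)\rangle/r$ and $|\hat S|^2/r$ tend to $t^k$. Therefore $S_0=\mathbb E[S(O^*)\mid W]$ satisfies

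$$\mathbb E|S_0|^2\ge2\,\mathbb E\langle\hat S,S(O^*)\rangle-\mathbb E|\hat S|^2=(t^k-o(1))r .$$

Together with (10), this gives $\mathbb E|\bar S-S_0|^2=o(r)$.

Let $Q_{ab}=\langle\bar o_a,\bar o_b\rangle$ and $S_1=\sum_a\bar o_a^{\otimes k}$. By Jensen's inequality, $\langle\bar S,S_1\rangle\ge|S_1|^2=\|Q\|_k^k$. Thus $|\bar S-S_1|^2\le|\bar S|^2-\|Q\|_k^k$. Now (10) and the strict convexity of $x^k$ force

$$\mathbb E\|Q-tI\|_k^k=o(r),\qquad \mathbb E|S_1-S_0|^2=o(r).$$

Knowing only $W$, one can simulate a conditionally independent copy $(\bar o_b')$ of $(\bar o_a)$, with Gram matrix $Q'$. Both tensors are close to $S_0$, so

$$\sum_{a,b}\langle\bar o_a,\bar o_b'\rangle^k=(t^k+o(1))r .$$

The matrix $\langle\bar o_a,\bar o_b'\rangle$ has norm at most one, so its entries of modulus below $\delta$ contribute at most $\delta^2r$ to this sum. Discard also the $o(r)$ indices whose row in $Q-tI$ or $Q'-tI$ has an entry of modulus above $\delta^4$. For each remaining $a$, at most $\delta^{-2}$ indices $b$ survive, and their Gram matrix has norm at most $t+\delta^2$. Hence $\sum_b\langle\bar o_a,\bar o_b'\rangle^2\le t^2+O(\delta^2)$ over these $b$.

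Compare with the sum of $k$th powers and let $\delta\to0$. We find that all but $o(r)$ indices $a$ have a partner $b$ with $|\langle\bar o_a,\bar o_b'\rangle|=t+o(1)$ and $|\bar o_b'|^2=t+o(1)$.

Take $\hat u_b=\hat U\bar o_b'/|\bar o_b'|$. Conditional Jensen's inequality and (8) give $\liminf\mathcal R\ge t$, since randomization does not increase the supremum (3). This completes the proof of Theorem 1. ∎

## VI. Discussion

We have shown that the crossover from finite to extensive rank contains a second transition besides the splitting of the spectrum. Its exponent is set by the first non-Gaussian cumulant of the signal. The mechanism can be read off from Eq. (7). The outlier subspace carries non-Gaussian information of order $qr\,m^k$, while fixing a rotation in $O(r)$ costs of order $r^2$. The two balance at $m\sim\tilde r^{1/k}$.

The result is asymptotic in $\tilde r$. At a fixed small rank ratio it determines $\mathcal R$ only up to an error that vanishes with $\tilde r$, and it does not show that $\mathcal R$ is exactly zero there. The two scales also separate slowly: for binary signals and $A=1$, the leading terms of the $1/4$ and $1/3$ laws cross near $\tilde r\approx0.02$. Our estimator uses posterior sampling, and we make no claim about efficient algorithms. Skewed entries, with $k=3$, are not covered. For them we expect both transitions to occur on the same scale.

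## Appendix A: Details on the Gaussian Posterior

Write $\beta=\sqrt A(1+\varepsilon)$. By (4),

$$m\asymp m_U\asymp\varepsilon\ge cq^{-1/4},\qquad \log q\ll r\asymp q\varepsilon^k\ll q\varepsilon^3 .$$

Let $z(b)=(1+b)(1+A/b)$ for $b\ge\sqrt A$. The bulk edge is $z_+=z(\sqrt A)$, and $z(b)-z_+=(b-\sqrt A)^2/b$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $B$, and let $\Pi=1-\hat U\hat U^\top$.

**Lemma A1.** *The following hold w.o.p.*

*(a) $\lambda_1,\lambda_r=z(\beta)+o(\varepsilon^2)$ and $\lambda_{r+1}\le z_++o(\varepsilon^2)$. The empirical spectrum of $B$ converges to the Marchenko–Pastur law.*

*(b) In operator norm, $\hat U^\top U^*=\sqrt{m_U}\,(O^\circ+o(1))$ and $\hat V^\top X^*=\sqrt{qm}\,(O^\circ+o(1))$.*

*(c) For $z=z(b)$ with $\beta\le b\le C$,*

$$\frac1q\sum_{i>r}\frac1{z-\lambda_i}=\frac A{b+A}+o(\varepsilon),\qquad \frac1q\sum_{i>r}\frac1{(z-\lambda_i)^2}\le\frac C\varepsilon,\qquad \Big\|U^{*\top}\frac{\Pi}{z-B}U^*\Big\|\le\frac C{\sqrt{z-z_+}} .$$

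*Proof.* We follow Ref. [3]. We have $\tilde B:=W^\top W/q=N+(1+\beta)X^*X^{*\top}/q$, where $N$ is a white Wishart matrix with $p-r$ degrees of freedom, independent of $X^*$.

We use two facts from Ref. [16, Theorems 2.5 and 2.10], valid w.o.p. for every $\delta>0$. The top eigenvalue of $N$ is within $q^{\delta-2/3}$ of the edge. At distance $d\ge q^{\delta-2/3}$ beyond the edge, the normalized trace of the resolvent is within $q^{\delta-1/2}d^{-1/4}$ of its Marchenko–Pastur value.

Hence, uniformly for $\sqrt A+c\varepsilon\le b\le C$,

$$q^{-1}\operatorname{Tr}(z-N)^{-1}=(1+b)^{-1}+o(\varepsilon).$$

Convexity in $z$ then gives $q^{-1}\operatorname{Tr}(z-N)^{-2}\le C/\varepsilon$. Interlacing yields the last two claims of (a) and the first two of (c).

Let $\Gamma_0=X^{*\top}(z-N)^{-1}X^*/q$. Apply the Hanson–Wright inequality on a net of the unit sphere of $\mathbb R^r$ and a polynomially fine grid of $z$. This gives

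$$\|\Gamma_0-(1+b)^{-1}\|\le C\big(\sqrt{\tilde r/\varepsilon}+\tilde r/\varepsilon^2\big)+o(\varepsilon)=o(\varepsilon).$$

The number of $\lambda_i>z$ equals the number of eigenvalues of $\Gamma_0$ above $(1+\beta)^{-1}$, which completes (a). By Woodbury's identity,

$$\Gamma:=X^{*\top}(z-\tilde B)^{-1}X^*/q=(\Gamma_0^{-1}-1-\beta)^{-1}=(b-\beta+o(\varepsilon))^{-1}.$$

Split $\Gamma$ into its outlier and bulk parts. For $b\ge\beta+\varepsilon$ both are positive, so the bulk part is at most $C/\sqrt{z-z_+}$. This bound extends to $b\ge\beta$, since each $z-\lambda_i$ with $i>r$ changes by a bounded factor. The identity $zU^{*\top}(z-B)^{-1}U^*=1+(1+\beta)\Gamma$ and the same argument complete (c).

Finally, take $b=\beta+\delta\varepsilon$, multiply $\Gamma$ by $z(b)-z(\beta)$, and let $\delta\to0$. We obtain $X^{*\top}\hat V\hat V^\top X^*/q=z'(\beta)(1+o(1))$. Since $z'(\beta)=m$ and $m_U=m(1+\beta)/z(\beta)$, part (b) follows. ∎

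The overlap of a trial vector $u$ with the signals *through the bulk* is measured by the seminorm

$$d(u)=|U^{*\top}\Pi u|+|U^{*\top}B\Pi u| .$$

Given all other columns, one column of $\pi$ has the law $\pi_{\mathcal N}\propto e^{q\theta u^\top Bu/2}du$ on the unit sphere of $\mathcal N^\perp$, where $\mathcal N$ is the span of the others.

**Lemma A2.** *On the event of Lemma A1, the following hold uniformly over subspaces $\mathcal N$ with $\dim\mathcal N<r$. For each $\delta>0$ there is $c>0$ such that*

$$\pi_{\mathcal N}\big(\big||y(u)|^2-1\big|\ge\delta\big)\le e^{-cq\varepsilon^3},\qquad \pi_{\mathcal N}\big(d(u)\ge t\big)\le e^{-cqt^3}\quad(\delta\varepsilon\le t\le1).$$

*Moreover, $\int e^{q\theta u^\top Bu/2}du\ge(1+\beta)^{q/2}e^{-o(q)}$ on this sphere.*

*Proof.* We compare with a Gaussian measure, as in Ref. [17]. Let $B'$ be the compression of $B$ to $\mathcal N^\perp$. By interlacing, its top eigenvalue is $z(\beta)+o(\varepsilon^2)$. Fix a small $\omega>0$ and put $z_*=z(\beta+\omega\varepsilon)$. For $z=z(b)\ge z_*$, let $\phi_z$ be the centered Gaussian density with covariance $C_z=[q\theta(z-B')]^{-1}$. On the sphere,

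$$e^{q\theta u^\top Bu/2}=e^{\Omega(z)}\phi_z(u),\qquad \Omega(z)=\tfrac12q\theta z+\tfrac12\log\det(2\pi C_z).$$

Lemma A1 and interlacing give $1-\operatorname{Tr}C_z=m_U+O(b-\beta)+o(\varepsilon)$ and $\operatorname{Tr}C_z^2\le C/(q\varepsilon)$. In particular, $\Omega'(z)\le Cq\sqrt{z-z_+}$.

To bound the normalization from below, parametrize a hemisphere by the component $u'$ orthogonal to the top eigenvector of $B'$. Its surface measure $dS$ dominates $du'$. Under $\phi_{z_*}$, Chebyshev's inequality gives $0\le1-|u'|^2\le C\varepsilon$ with probability at least $1/2$. The top coordinate has variance between $c/(q\omega\varepsilon^2)$ and $1$. Hence

$$\int\phi_{z_*}\,dS\ge e^{-C\omega q\varepsilon^3}.$$

The last claim of the lemma follows on dividing by the area of the sphere and inserting the Marchenko–Pastur integral

$$A\int\log(z_+-\lambda)\,d\mathrm{MP}(\lambda)=\sqrt A+A\log\sqrt A+(A-1)\log(1+\sqrt A).$$

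For a subset $\mathcal B$ of the sphere, let $\mathcal B^+=[1-1/q,1]\cdot\mathcal B$. Since $\phi_z$ decreases along rays, $\int_{\mathcal B}\phi_z\,dS\le Cq\int_{\mathcal B^+}\phi_z$. Therefore

$$\pi_{\mathcal N}(\mathcal B)\le e^{\Omega(z)-\Omega(z_*)+C\omega q\varepsilon^3}\int_{\mathcal B^+}\phi_z . \tag{A1}$$

Note that $C_z\le[q\theta(z-B)]^{-1}$, with a difference of rank less than $r$.

For the first bound take $z=z_*$. The covariance of $\Pi u$ has trace $1-m_U+O(\omega\varepsilon)$, norm at most $C/(q\varepsilon^2)$, and squared Frobenius norm at most $C/(q\varepsilon)$. On the sphere, $m_U|y(u)|^2=1-|\Pi u|^2$. Hanson–Wright bounds the Gaussian probability in (A1) by $e^{-c\delta^2q\varepsilon^3}$, and we choose $\omega\ll\delta^3$.

For the second bound, Lemma A1(c) and a net bound the Gaussian probability by $\exp(Cr-cqt^2\sqrt{z-z_+})$. Choose $z=\max(z_*,z_++(c't)^2)$. Then $\Omega(z)-\Omega(z_*)\le Cq(c't)^3$, and the claim follows for small $c'$ and $\omega$. ∎

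For $0\le n<r$, let $\langle\cdot\rangle_n$ denote the average under $\pi$ conditioned on its first $n$ columns being $u_1^*,\dots,u_n^*$. Inside the brackets, $u$ is column $n+1$. The next lemma is the only place where (2) is used.

**Lemma A3.** *For each $t_0>0$ there is $c>0$ such that w.o.p., for all $n$,*

$$\big\langle H(x(u))\,\mathbf 1\{|U^{*\top}u|+|U^{*\top}Bu|\ge t_0\}\big\rangle_n\le e^{-cq}.$$

*Proof.* On the sphere of $\mathcal K=\{u_1^*,\dots,u_n^*\}^\perp$, the density of $u$ is proportional to $e^{q\theta u^\top Bu/2}I(u)$, where $I(u)$ is the integral over the later columns.

The function $\log I$ is symmetric and convex in the eigenvalues of the compression of $B$ to $\mathcal K\cap u^\perp$. Its partial derivatives are therefore ordered like these eigenvalues. They lie in $[0,q]$ and sum to at most $qr$, so the $i$th is at most $q\min(1,r/i)$. The eigenvalues interlace those of the compression to $\mathcal K$. With $i_0=\lceil\sqrt{qr}\,\rceil$, the oscillation of $\log I$ is thus at most

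$$q(\lambda_1-\lambda_{i_0+r})+q\lambda_1r/i_0=o(q).$$

By the last claim of Lemma A2, the average in question is at most

$$e^{o(q)}\int\mathbf 1\{\cdots\}\prod_j\mathbb E_{v'}e^{\sqrt\beta\,v'\langle u,W_j\rangle-\beta v'^2/2}\,du .$$

Here $W_j$ are the columns of $W$, and $v'$ is a copy of $v$. By Markov's inequality it suffices to bound the expectation of this integral.

Put $R=U^{*\top}u$. Each factor in the product shifts $W_j$ by $\sqrt\beta\,v_j'u$ and leaves a weight $e^{\beta v_j'\langle R,V_j\rangle}$, where $V_j$ is row $j$ of $V$. By (2), the mean weight is at most $\mathbb Ee^{\beta^2|R|^2v^2/2}$. The set $|R|^2\ge\rho$ has measure at most $e^{o(q)}(1-\rho)^{(p-r)/2}$. Since $\beta^2\to A$, the second condition in (2) shows that $|R|\ge\rho_0$ contributes at most $e^{-cq}$, for any fixed $\rho_0>0$.

For $|R|<\rho_0\ll t_0$, use Cauchy–Schwarz. The squared product of the weights has mean at most $e^{Cq\rho_0^2}$. Without weights, $U^{*\top}Bu$ is an average of $q$ independent vectors with mean $(1+2\beta)R$ and sub-exponential projections. Its norm exceeds $t_0/2$ with probability at most $e^{Cr-c(t_0)q}$. Choosing $\rho_0$ small finishes the proof. ∎

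## Appendix B: Details on the Rotation Average

We average the likelihood over the part of the noise that is not fixed by the signal and the outliers. This is a conditional first moment, in the spirit of Ref. [14].

Given $(U^*,X^*,B)$, the law of $W$ is invariant under right rotations that fix the columns of $X^*$. Let $P$ project onto their span, and put $T=\sqrt q\,\hat VO^\circ$. The polar factor $F_0$ of $(1-P)T$ is then a uniform frame orthogonal to $X^*$. With a fresh Gaussian $q\times r$ matrix $G'$, set

$$G=F_0\,[G'^\top(1-P)G']^{1/2}+PG' .$$

This is a standard Gaussian matrix independent of $(U^*,X^*,B)$.

Let $D=[X^*,G]$, let $E$ be its column span, and let $P_E$ project onto $E$. W.o.p. $\|D^\top D/q-I\|\le C\sqrt{\tilde r}$, and all rows of $D$ have squared norm at most $Cr$. In particular $(P_E)_{jj}\le C\tilde r$. By Lemma A1(b),

$$T=\sqrt m\,X^*(I+o(1))+G(I+o(1)). \tag{B1}$$

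Given also $G$ and $WP_E$, the law of $W$ remains invariant under the rotations $\mathcal O$ of $\mathbb R^q$ that fix $E$ pointwise. They leave $B$, $\pi$, $\hat U$ and $\hat V$ unchanged, and they map $x(u)$ to $\mathcal Ox(u)$.

Define the idealized field

$$K(o)=\gamma r\big(\|o\|_k^k-\tfrac12\big)+\sum_j\big[\ell_{\sqrt m}(\sqrt m\,(Go)_j)-\mathbb E\ell_{\sqrt m}(\sqrt m\,g)\big].$$

**Lemma B1.** *There is $t_0>0$ such that the following hold w.o.p., uniformly over unit vectors $o$ and $u$ with $|y(u)|^2\le2$.*

*(a) $\hat K(o)=K(O^{\circ\top}o)+o(r)$, and $|\hat K(o)|\le Cr$.*

*(b) If $d(u)\le t$ with $\varepsilon\le t\le t_0$, then $|P_Ex(u)|^2\le Cqt$ and $\mathcal H(P_Ex(u))\le Cqt^k$.*

*(c) If $d(u)\le\delta\varepsilon$ and $|y(u)-o|\le\delta\le1$, then $\mathcal H(P_Ex(u))=\hat K(o)+O(\sqrt\delta\,r)+o(r)$.*

*Proof.* Explicitly,

$$\ell_\tau(\mu)=-\tfrac12\log(1-\theta\tau^2)+\log\mathbb E\exp\frac{2\sqrt\theta\,v\mu-\theta\mu^2-\theta\tau^2v^2}{2(1-\theta\tau^2)} .$$

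This is smooth and even in each variable. Its $\mu$-derivatives of order at least two are bounded, because $v$ is bounded. Put $\nu=|\mu|+\tau$. Mehler's formula gives, for $\nu\le1$,

$$\ell_\tau(\mu)=\frac\kappa{k!}\tau^k\mathrm{He}_k(\mu/\tau)+O(\nu^{k+2}), \tag{B2}$$

where $\mathrm{He}_k$ is the monic Hermite polynomial. Consequently, for all $\mu$,

$$|\partial_\mu\ell|\le C\min(\nu^{k-1},\nu),\qquad |\partial_\tau\ell|\le C\tau\min(\nu^{k-2},\nu^2).$$

For $w=(w_1,w_2)\in\mathbb R^{2r}$ let $F(w,\tau)=\sum_j\ell_\tau((Dw)_j)$. Then $\mathcal H(Dw)=F(w,\tau)$ for some $\tau$ with $\tau^2=|w|^2(1+O(\sqrt{\tilde r}))$.

*Fluctuations.* Take two points $(w,\tau)$ at distance $\Delta$ in a ball of small radius $\rho$ about the origin. The increment of one summand is at most $C\Delta\min(\rho^{k-1}\zeta^k,\rho\zeta^2)$ for a sub-Gaussian variable $\zeta$. It therefore satisfies Bernstein's condition with variance $C\Delta^2\rho^{2k-2}$ and scale $C\Delta\rho$. Chaining in dimension $2r+1$ shows that w.o.p., for all dyadic $\rho\ge c\sqrt\varepsilon$ and all $\delta\le2$, the oscillation of $F-\mathbb EF$ over distances $\delta\rho$ in this ball is at most

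$$C\sqrt\delta\,\big(\rho^k\sqrt{qr}+\rho^2r\big). \tag{B3}$$

*Mean.* Replace the entries of one row of $X^*$ by Gaussians, one at a time. Moments below order $k$ agree, odd moments vanish, and $\partial_\mu^k\ell=\kappa+O(\nu^2)$. The total change of the mean is thus $\frac{\kappa^2}{k!}\|w_1\|_k^k(1+O(|w|^2))$.

For the remaining Gaussian term $\ell=\ell_\tau(|w|g)$, we have

$$\mathbb Ee^\ell=\mathbb Eh\big(\sqrt{1+|w|^2-\tau^2}\,g\big)=1+O(\tilde r|w|^4).$$

The first-order term vanishes because the entries of $X^*$ have variance one. Expand $e^\ell$ to second order and compute $\mathbb E\ell^2$ from (B2). Altogether,

$$\mathbb EF=\frac{q\kappa^2}{k!}\Big[\|w_1\|_k^k\big(1+O(|w|^2)\big)-\tfrac12|w|^{2k}\big(1+O(|w|^2+\sqrt{\tilde r})\big)\Big]+O(r|w|^4). \tag{B4}$$

*Coordinates.* By Lemma A1(a), the projection of $x(u)$ onto the span of $\hat V$ is $\sqrt m\,T(O^{\circ\top}y(u)+o(1))$. The rest of $P_Ex(u)$ lies in the span of $(1-\hat V\hat V^\top)X^*$. Its coefficients are $O(d(u))$, because $X^{*\top}(1-\hat V\hat V^\top)x(u)=qU^{*\top}B\Pi u/(1+\beta)$. By (B1), $P_Ex(u)=Dw$ with

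$$w_1=m\,(O^{\circ\top}y(u)+o(1))+O(d(u)),\qquad w_2=\sqrt m\,(O^{\circ\top}y(u)+o(1))+O(d(u)).$$

The vector $\sqrt{mq}\,\hat Vo$ has the same form, with $y=o$ and $d=0$. Parts (a) and (c) now follow from (7), (B4), and (B3) with $\rho\asymp\sqrt\varepsilon$. Part (b) follows with $\rho\asymp\sqrt t$, using $|w_1|\le Ct$ and $r\le Cqt^k$. ∎

**Lemma B2.** *Suppose $\max_j(P_E)_{jj}\le C\tilde r$. Let $\big||x|^2-q\big|\le\eta\sqrt{qr}$ and $\tau=|P_Ex|/\sqrt q\le1/2$. For $\mathcal O$ uniform among the rotations fixing $E$,*

$$\mathbb E_{\mathcal O}H(\mathcal Ox)\le\exp\big(\mathcal H(P_Ex)+Cr\tau^2+o(r)\big).$$

*Proof.* Put $\mu=P_Ex$ and $\varsigma^2=1-\tau^2$. The vector $\mathcal Ox-\mu$ is uniform on a sphere in $E^\perp$. A Gaussian vector $\zeta_0\sim N(0,\varsigma^2(1-P_E))$ lies within $q^{-1/2}$ of that sphere with probability at least $\exp[-C(\eta^2r+r^2/q+\log q)]=e^{-o(r)}$. Over this distance $\log H$ changes by $O(1)$. It therefore suffices to bound

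$$\mathbb EH(\mu+\zeta_0)=e^{\mathcal H(\mu)}(2\pi\varsigma^2)^{r}f(0).$$

Here $f$ is the density of $P_E\zeta$ on the $2r$-dimensional space $E$, and the $\zeta_j$ are independent with densities proportional to $h(\mu_j+\zeta)e^{-\zeta^2/2\varsigma^2}$.

Each $\zeta_j$ is a Gaussian of variance $(\varsigma^{-2}+\beta)^{-1}$ plus an independent variable of bounded range. Its variance is

$$\varsigma_j^2=\varsigma^2+\varsigma^4\ell_\tau''(\mu_j)\ge\varsigma^2e^{-C(\tau^2+\mu_j^2)} .$$

Let $\varphi_j$ be its characteristic function, and let $l_j=(P_E)_{jj}$. We use Fourier inversion and the geometric Brascamp–Lieb inequality, as in Ref. [18]. That inequality states that $\int\prod_jf_j(\langle e_j,y\rangle)^{l_j}dy\le\prod_j(\int f_j)^{l_j}$ for $f_j\ge0$ and unit vectors with $\sum_jl_je_je_j^\top=I$. It gives

$$f(0)\le\prod_j\Big(\frac1{2\pi}\int|\varphi_j(\sqrt{l_j}\,t)|^{1/l_j}dt\Big)^{l_j}.$$

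We have $|\varphi_j(t)|\le e^{-ct^2}$ and $|\varphi_j(t)|^2=1-\varsigma_j^2t^2+O(t^4)$. Since $l_j\to0$, each bracket equals $(2\pi\varsigma_j^2)^{-1/2}(1+o(1))$, uniformly in $j$. Finally, $\sum_jl_j=2r$ and $\sum_jl_j(\tau^2+\mu_j^2)\le Cr\tau^2$. ∎

## Appendix C: Details on the Column-by-Column Reduction

We prove Proposition 2. For $0\le n\le r$ define

$$\mathcal Z_n(o_1,\dots,o_n)=\int\exp\Big(\sum_{a>n}\hat K(o_a)+\mathcal T_{\lambda,s}(O)\Big)\,dO_{>n},$$

where the integral runs over uniform completions to an orthogonal matrix. Abbreviate $\mathcal Z_n^*=\mathcal Z_n(o_1^*,\dots,o_n^*)$ and $\mathcal Z_{n+1}(o)=\mathcal Z_{n+1}(o_1^*,\dots,o_n^*,o)$. Let $P_n$ project onto $\{o_1^*,\dots,o_n^*\}^\perp$. Integrating over the unit sphere of its range, we have

$$\mathcal Z_n^*=\int e^{\hat K(o)}\mathcal Z_{n+1}(o)\,do. \tag{C1}$$

Let $\langle\cdot\rangle_n$ also average over $\xi$ uniform in the unit ball, and let $o$ be the direction of $P_n(y(u)+\eta\xi)$. Define

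$$\mathcal G=\big\{u:\ |y(u)|^2\le2,\ \big||x(u)|^2-q\big|\le\eta\sqrt{qr}\big\},\qquad f_n(u,\xi)=\mathbf 1_{\mathcal G}(u)\,H(x(u))\,\mathcal Z_{n+1}(o).$$

W.o.p. all $u_a^*$ lie in $\mathcal G$. The key claim is that w.o.p., for all $n<r$,

$$\langle f_n\rangle_n\le e^{o(r)}\mathcal Z_n^* . \tag{C2}$$

The rotations of Appendix B affect only the factor $H$ in $\langle f_n\rangle_n$. By the conditional Markov inequality, in upper bounds we may replace $H(x(u))$ by $\mathbb E_{\mathcal O}H(\mathcal Ox(u))$, at the cost of a factor $e^{\eta r}$.

*a. Atypical overlaps.* For every $\delta>0$, w.o.p.

$$\big\langle\mathbf 1_{\mathcal G}\,H(x(u))\,\mathbf 1\{d(u)>\delta\varepsilon\}\big\rangle_n\le e^{-cq\varepsilon^3}. \tag{C3}$$

Indeed, the range $d>t_0$ is covered by Lemma A3, since $|u-\Pi u|=o(1)$ on $\mathcal G$. By Lemmas A2, B1(b) and B2, a shell $t/2<d\le t$ with $2\varepsilon\le t\le t_0$ contributes at most $e^{Cqt^k-cqt^3}$. This is negligible for small $t_0$ because $k\ge4$. The range $\delta\varepsilon<d\le2\varepsilon$ contributes at most $e^{Cr-cq\varepsilon^3}$.

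For $u\in\mathcal G$, the law of $y(u)+\eta\xi$ is at most $(3/\eta)^r$ times the uniform law on the ball of radius $3$. By (C1) and $|\hat K|\le Cr$,

$$\mathbb E_\xi\mathcal Z_{n+1}(o)\le(C/\eta)^r\mathcal Z_n^*=e^{o(q\varepsilon^3)}\mathcal Z_n^* . \tag{C4}$$

So in (C2) we may assume $d(u)\le\varepsilon$. There the rotation average of $H$ is at most $e^{Cr}$. By (C4), we may then also discard any event for the columns that has $\langle\cdot\rangle_n$-probability $e^{-cq\varepsilon^3}$.

*b. Typical overlaps.* Let $U'$ be the matrix of the last $r-n$ columns. Its law is invariant under right rotations, so we may write $u=U'e$ with $e$ an independent uniform unit vector. For fixed $e$, the law of $U'e$ is a mixture of the measures $\pi_{\mathcal N}$.

Apply Lemma A2 on a net of size $e^{Cr}$, and put $Y'=\hat U^\top U'/\sqrt{m_U}$. Outside an event of probability $e^{-cq\varepsilon^3}$,

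$$\|Y'^\top Y'-I\|\le\eta^2,\qquad \sup_{|e|=1}d(U'e)\le\eta^2\varepsilon .$$

For $a\le n$ we have $u_a^*\perp u$, so $m_U\langle y(u_a^*),y(u)\rangle=-\langle u_a^*,\Pi u\rangle$. Together with Lemma A1(b) and the definition of $O^*$, this gives $\|(1-P_n)Y'\|\le C\eta$. There are two consequences.

First, $|y(u)-o|\le C\eta$. By Lemmas B1(c) and B2, the rotation average of $H$ is at most $e^{\hat K(o)+o(r)}$.

Second, $P_nY'$ is within $C\eta^2$ of an isometry $Y_0$ onto the range of $P_n$. The law of $P_nY'e+\eta\xi$ is therefore at most $(1+C\eta)^r$ times that of $Y_0e+(\eta+C\eta^2)\xi$. Hence, given $U'$, the direction $o$ has density at most $e^{o(r)}$.

These two facts and (C1) prove (C2).

*c. Upper bound.* Let $\mathcal F_n$ be generated by $W,Y_1,Y_2$ and $(u_a^*,\xi_a^*)_{a\le n}$. Put

$$\mathsf L_n=\Big\langle\prod_{a>n}H(x(u_a))\,e^{\mathcal T_{\lambda,s}(O)}\Big\rangle_n ,$$

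where $O$ is built from the pairs $(u_a,\xi_a)$ by Gram–Schmidt. Then $\mathsf L_0=L_{\lambda,s}$ and $\mathsf L_r=\mathcal Z_r^*$.

By Bayes' rule, the true conditional law of $(u_{n+1}^*,\xi_{n+1}^*)$ given $\mathcal F_n$ has density $H\,\mathsf L_{n+1}/\mathsf L_n$ relative to $\langle\cdot\rangle_n$. Thus

$$\frac{f_n(u_{n+1}^*,\xi_{n+1}^*)}{\langle f_n\rangle_n}\cdot\frac{\mathsf L_n}{H(x(u_{n+1}^*))\,\mathsf L_{n+1}}$$

has conditional mean at most one. The product of these ratios over $n$ therefore has mean at most one, and it is at most $e^r$ w.o.p. By (C2) the product telescopes and is at least $e^{-o(r^2)}L_{\lambda,s}/\mathcal Z_0$. Hence $L_{\lambda,s}\le e^{o(r^2)}\mathcal Z_0$.

*d. Lower bound.* A change of measure gives $\mathbb E[\mathcal Z_0/L_{\lambda,s}]=\mathbb E_{\mathbb Q}\,e^{\hat K(I)}$, because $\hat V$ is a uniform frame under $\mathbb Q$. We integrate its columns one at a time.

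The function $y\mapsto e^{\ell_{\sqrt m}(\sqrt m\,y)}$ is the density, relative to $N(0,1)$, of $\sqrt{\theta m}\,v+\sqrt{1-\theta m}\,g$. Any $n$-dimensional projection of a vector of such variables has density at most $(2\pi(1-\theta m))^{-n/2}$. By the first paragraph of the proof of Lemma B2, each column contributes at most $e^{o(r)}(1-\theta m)^{-r/2}=e^{o(r)}$. Markov's inequality now gives $\mathcal Z_0\le e^{o(r^2)}L_{\lambda,s}$ w.o.p., which proves part (a).

*e. The bulk component.* Condition on $\mathcal F=\sigma(W,u_1^*,\dots,u_{r-1}^*)$, and let $u'$ be a conditionally independent copy of $u_r^*$. Its density relative to $\langle\cdot\rangle_{r-1}$ is $H/\langle H\rangle_{r-1}$. The denominator is the likelihood ratio against the model whose last column of $V$ is Gaussian. It is therefore at least $e^{-r}$ w.o.p. Also $u'\in\mathcal G$ w.o.p. By (C3), w.o.p.

$$|\langle\Pi u_r^*,\Pi u'\rangle|\le d(u')\le\delta\varepsilon .$$

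Let $f$ be an $\mathcal F$-measurable unit vector. Let $p_f$ be the conditional probability of the event $\mathcal B=\{\langle f,\Pi u_r^*\rangle\ge2\sqrt{\delta\varepsilon}\}$. Then

$$4\delta\varepsilon\,p_f^2\le\big|\mathbb E[\Pi u_r^*\mathbf 1_{\mathcal B}\mid\mathcal F]\big|^2\le\delta\varepsilon\,p_f^2+\mathbb P(d(u')>\delta\varepsilon\mid\mathcal F).$$

So $\mathbb Ep_f=O(q^{-D})$ for every $D$. Exchangeability of the signals and a union bound give $\max_{a,b}|\langle\hat u_b,\Pi u_a^*\rangle|=o(\sqrt\varepsilon)$ w.o.p. With (8), this proves part (b). ∎

## Appendix D: Details on the Full-Rank Problem

*a. Proof of Proposition 3.* By Lemma B1(a) and (8), we may replace $(\hat K+\mathcal T_{\lambda,s})(O^\circ O)$ by $\sum_aK(o_a)+\mathcal T^I_{\lambda,s}(O)$, with uniform error $o(r^2)$. These two fields are independent. The mean of the first equals that of $\mathcal T^I_{\gamma,0}$, so it remains to compare their fluctuations.

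Let $f$ be $\frac\kappa{k!}\mathrm{He}_k$ times a smooth even cutoff at a large fixed scale. By (B2), the difference $m^{-k/2}\ell_{\sqrt m}(\sqrt m\,y)-f(y)$ and its derivative are arbitrarily small in Gaussian $L^8$. The chaining argument behind (B3) then applies to this difference with an arbitrarily small variance. Up to a uniform error $\delta r^2$, the fluctuating part is therefore

$$\mathsf F(O)=m^{k/2}\sum_{j,a}\big[f(\langle G_j,o_a\rangle)-\mathbb Ef(g)\big],$$

where $G_j$ are the rows of $G$.

Let $R=O^\top O'$. Since $f$ is even and $\sum_{ab}R_{ab}^2=r$, the Hermite expansion and (7) give

$$\operatorname{Cov}(\mathsf F(O),\mathsf F(O'))=\gamma r\|R\|_k^k+O(\delta r^2).$$

We interpolate between $\mathsf F$ and the Gaussian field with covariance $\gamma r\|R\|_k^k$, using a Stein kernel as in Ref. [19]. Let $\tilde f$ be the bounded Lipschitz solution of $y\tilde f-\tilde f'=f-\mathbb Ef(g)$. With functions applied entrywise, put

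$$\mathsf C(O,O')=m^k\sum_j\big\langle O\tilde f(O^\top G_j),\,O'f'(O'^\top G_j)\big\rangle .$$

Gaussian integration by parts shows that $\mathbb E\mathsf C$ is the covariance of $\mathsf F$. It also bounds the derivative of the interpolated expected log-integral by $C\,\mathbb E\sup_{O,O'}\big|\mathsf C-\gamma r\|R\|_k^k\big|$.

The sum over $j$ is $C\sqrt{qr}$-Lipschitz in $G$. Moving $O$ or $O'$ by $\delta'$ in operator norm changes it by at most $C\delta'\sum_j(r+\sqrt r|G_j|)$. A $\delta'$-net of $O(r)^2$ has at most $(C/\delta')^{2r^2}$ points. Since $m^k\asymp\tilde r$,

$$\mathbb E\sup|\mathsf C-\mathbb E\mathsf C|\le Cr^2\Big(\delta'+\sqrt{\tilde r\log(C/\delta')}\Big).$$

This is $o(r^2)$ for a suitable $\delta'\to0$. Finally, the log-integral containing $\mathsf F$ is $Cr$-Lipschitz in the Gaussian variables, so it concentrates. Letting $\delta\to0$ completes the proof. ∎

*b. The linear channel.* We turn to Proposition 4. For a positive semidefinite matrix $\Lambda$ define

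$$\Psi(\Lambda)=r^{-2}\,\mathbb E\log\int\exp\Big(\sqrt r\,\langle J_2,O\Lambda^{1/2}\rangle+r\langle\Lambda,O\rangle-\frac r2\operatorname{Tr}\Lambda\Big)dO,$$

and put $\psi_r(s)=\Psi(sI)$. This function is non-decreasing and $\frac12$-Lipschitz. By Jensen's inequality, $\psi_r(s)\le r^{-2}\log\int e^{sr\operatorname{Tr}O}dO\le Cs^2$.

Consider the log-likelihood ratio of $Y_2$ against pure noise, divided by $r^2$. It is a $\sqrt s$-Lipschitz function of the empirical singular value law of $Y_2/\sqrt r$, in the Wasserstein-1 metric. With the signal present, the squared singular values have limiting density $P_s$. Hence $\psi_r(s)$ is asymptotically the rate, at speed $r^2$, at which pure noise produces this spectrum.

For square real Wishart matrices the large deviation rate at a law $\mu$ is $\frac12\int x\,d\mu-\frac12\iint\log|x-y|\,d\mu\,d\mu-\frac34$ [21]. It applies in the above metric because the second moment of the singular values is exponentially tight. Since $P_s$ has mean $1+s$, we obtain $\psi_r\to\psi$ locally uniformly, and $\psi(s)>0$ for $s>0$. Formulas of this type appear in Refs. [5,7].

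By Haar invariance, $\Psi$ is a symmetric function of the eigenvalues $\Lambda_a$. For diagonal $\Lambda$, the derivative $\partial\Psi/\partial\Lambda_a$ is proportional to the mean squared norm of the posterior mean of column $a$. This increases with every $\Lambda_b$, so $\Psi$ is supermodular. Among random vectors with given marginals, the comonotone one maximizes the mean of a supermodular function [22]. Applying this to a random permutation of $(\Lambda_a)$ gives

$$\Psi(\Lambda)\le\frac1r\sum_a\psi_r(\Lambda_a). \tag{D1}$$

*c. Lower bound.* Let $\Phi_r(\gamma,s)$ be the free energy in Proposition 4(a). From now on $\langle\cdot\rangle$ is the Gibbs average of the tensor problem. By invariance we may take the planted matrix $O^*$ to be Haar distributed or equal to the identity, as convenient. Let $R=O^{*\top}O$.

We use the standard interpolation [6,12] along $(\alpha\gamma,\ s+(1-\alpha)k\gamma t^{k-1})$, for $0\le\alpha\le1$. Since $k$ is even, the derivative of $\Phi_r$ along this path is

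$$\frac\gamma{2r}\,\mathbb E\big\langle\|R\|_k^k-kt^{k-1}\operatorname{Tr}R\big\rangle\ge-\frac{k-1}2\gamma t^k .$$

Thus $\liminf\Phi_r\ge\Phi$.

*d. Upper bound.* We first show that $R$ is close to a positive matrix, by a pinning argument in the spirit of Ref. [23]. Divide $[s,s+r^{-1/2}]$ into steps of length $r^{-3/4}$. On some step, the mean squared error per column drops by only $O(r^{-1/4})$. Replace $s$ by the start of that step, which changes $\Phi_r$ by $o(1)$.

Apply Lemma 5 to $o=o_a^*-\langle o_a\rangle$. For any list $(f_b)$ generated from the data, it gives

$$\mathbb E\sum_a\max_b\big\langle f_b,\,o_a^*-\langle o_a\rangle\big\rangle^2=o(r).$$

Let $Q=\langle O\rangle^\top\langle O\rangle$, so that

$$R-Q=(O^*-\langle O\rangle)^\top O+\langle O\rangle^\top(O-\langle O\rangle).$$

Use the list bound with the columns of $O$ and with those of $\langle O\rangle$, noting that $O$ and $O^*$ are exchangeable given the data. Both matrices on the right have norm at most $2$, and $k\ge4$. Hence $\mathbb E\langle\|R-Q\|_k^k\rangle=o(r)$.

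Now set $O^*=I$. Up to $o(r^2)$, we may restrict the log-integral to those $O$ with $\|O-Q\|_k^k\le\delta r$ for some $0\le Q\le I$. Record the positions and rounded values of the at most $r/\delta^2$ entries of $O$ with modulus above $\delta$. This covers the restricted set by $e^{O(r\log r)}$ cells $\{\|O-Q\|_k^k\le C\delta r\}$, each with a deterministic center $0\le Q\le I$. The log-integral over each cell is $Cr$-Lipschitz in the noise. It therefore suffices to bound its expectation for one cell.

For this we adapt the method of Ref. [20]. Put $\Lambda_{ab}=k\gamma Q_{ab}^{k-1}$. By Schur's product theorem, $0\le\Lambda\le k\gamma I$. Interpolate the tensor noise, including its constant $-\gamma r^2/2$, to the noise of the linear channel $\Lambda$, including $-\frac r2\operatorname{Tr}\Lambda$. With $R'=O^{1\top}O^2$, the derivative towards the tensor end is

$$-\frac r2\,\mathbb E\big\langle\gamma\|R'\|_k^k-\langle\Lambda,R'\rangle\big\rangle\le\frac{k-1}2\gamma r\|Q\|_k^k .$$

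On the cell, the two signal terms differ by

$$\gamma r\|O\|_k^k-r\langle\Lambda,O\rangle=-(k-1)\gamma r\|Q\|_k^k+O(\delta^{1/k}r^2).$$

The free energy of the cell is thus at most

$$\Psi(sI+\Lambda)-\frac{k-1}{2r}\,\gamma\|Q\|_k^k+O(\delta^{1/k}).$$

Write the eigenvalues of $\Lambda$ as $k\gamma t_a^{k-1}$. For the exponent $k/(k-1)\le2$, the Schatten norm is at most the entrywise norm, so $\sum_at_a^k\le\|Q\|_k^k$. By (D1), the last display is at most

$$\frac1r\sum_a\Big[\psi_r(s+k\gamma t_a^{k-1})-\frac{k-1}2\gamma t_a^k\Big]+O(\delta^{1/k})\le\Phi(\gamma,s)+O(\delta^{1/k})+o(1).$$

This proves Proposition 4(a).

*e. Concentration of the overlap.* For small $\alpha$ of either sign, let $\gamma'=(\gamma+\alpha)^2/\gamma$. The quantity

$$\mathbb E\log\int e^{\mathcal T^I_{\gamma,0}(O)+\alpha r\|O\|_k^k}dO$$

is the mean log-likelihood ratio of the model $\gamma$, evaluated on data from the model $\gamma'$. By positivity of relative entropy, it is at most $r^2\Phi_r(\gamma',0)$. By (9), which uses only formula (5), we have $\Phi(\gamma',0)=\Phi(\gamma,0)+\alpha t^k+o(\alpha)$. Chernoff's bound now gives the first claim of Proposition 4(b).

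By Gaussian concentration, the expected Gibbs mass of the restricted set is at most $e^{-cr^2}$. Two replicas have the same joint law as one replica and the planted matrix. So the same bound holds for the two-replica set, and Jensen's inequality gives the second claim. ∎
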